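# Optimal Constant, Logarithmic Growth: Sharp Regret Bounds for Top-$k$ Competence Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A competence router selects $k$ of $K$ specialists after being trained, under KL loss, to predict a temperature-$\tau$ softmax of their competences. For TS-Router, Lan et al. (2026) bound the simulated-to-real selection regret by a constant times the square root of the routing loss, plus distortion and shift terms. We sharpen this theorem without changing its assumptions. We determine the optimal constant in closed form for every $(\tau,K,k)$; at the default configuration of TS-Router it is $9.90$, against the previous $122.0$. We then show that the square root gives way to a logarithmic-plus-linear bound as the loss grows, and that the irreducible part of the loss enters at most linearly. For all $\tau\le1$, matching constructions determine the worst-case regret up to universal constants, jointly in the excess loss, irreducible loss, shift, temperature, pool size and budget.

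## 1 Introduction

No single time-series anomaly detector suits every series. TS-Router (Lan et al., 2026) therefore learns to choose detectors from a frozen representation of the series. It scores each detector on labeled simulated tasks, turns the scores into a softmax target, and trains a router with KL loss. On a real series, it deploys the $k$ detectors with the largest predicted probabilities.

The main theorem of that paper bounds the real selection regret by the simulated loss. Its constant grows like $e^{1/(2\tau)}$ when $k\ge2$. At the default values $(\tau,K,k)=(0.1,11,3)$, the bound is trivial once the coverage-weighted loss exceeds $3.4\times10^{-5}$. Randomness of competence given the representation is charged either at a square-root rate or through a separate distortion term. The theorem comes with no lower bound, which leaves open the question: **how much selection regret is actually compatible with a given routing loss?**

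We answer this question under the same assumptions. Our contributions are:

- **The optimal constant.** We compute the smallest valid square-root constant for every $(\tau,K,k)$. For fixed $2\le k<K$, it is a $\Theta(\tau)$ fraction of the previous constant as $\tau\to0$.
- **A stronger transfer theorem.** We replace the square root by a smaller concave function, which at the default configuration is nontrivial over a loss range more than $700$ times as large. We also prove a bound that has no distortion term and is linear in the irreducible loss.
- **The worst-case regret.** For $\tau\le1$, we give one explicit expression that matches the worst-case regret up to universal constants at every loss level.

## 2 Related Work

**Competence Routing.** The closest results are Lemma 1 and Theorem 1 of Lan et al. (2026), recalled in Section 3. We know of no later improvement. From their proof we reuse the pairing of missed with wrongly selected specialists, the Hellinger comparison, and the lower bound on the $k$-th largest probability. We also reuse their loss decomposition, Jensen-gap identity and treatment of competence shift.

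**Surrogate Regret Bounds.** Averaging a pointwise inequality by Jensen's inequality is a standard route to regret bounds (Zhang, 2004; Bartlett et al., 2006). Cross-entropy is calibrated for top-$k$ classification (Lapin et al., 2016; Yang and Koyejo, 2020; see also Pu et al., 2026), and Calauzènes et al. (2013) give regret bounds for order-preserving ranking losses. For top-1 classification, the tight relation between KL divergence and excess error is known; see Yang et al. (2024) and the references there. It involves the same binary divergence as our function $\ell$. Classification regret is linear in the target probabilities, whereas competence regret is linear in their logarithms, so the extremal problem here is different.

**Softmax Targets.** Exponentiated scores serve as targets in ListNet (Cao et al., 2007) and in reward-augmented maximum likelihood (Norouzi et al., 2016). Ma et al. (2017) bound the divergence between the softmax of a mean and the mean of a softmax in terms of the reward range and temperature. Nielsen et al. (2026) control logit differences by KL divergence when probabilities are bounded below. These results do not identify the worst-case Top-$k$ regret.

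## 3 Problem Formulation

**Selection Regret.** Fix $\tau>0$ and $1\le k<K$; the regret vanishes when $k=K$. Write
$$
T=1/\tau,\qquad m=\min\{k,K-k\},\qquad \alpha=m/k,\qquad D_n=(k-n)e^T+K-k+n,\qquad D=D_1 .
$$
For $S\subset[K]$ of size $k$ and $\mathbf v\in\mathbb R^K$, define
$$
R(S,\mathbf v)=\max_{|S'|=k}\frac1k\sum_{j\in S'}v_j-\frac1k\sum_{j\in S}v_j .
$$
The set $\operatorname{TopK}(\mathbf p)$ indexes the $k$ largest entries of $\mathbf p$, under a fixed measurable tie-breaking rule. We write $p_{(k)}$ for the $k$-th largest entry and $\operatorname{osc}(\mathbf v)=\max_jv_j-\min_jv_j$.

**Soft Supervision.** A task has a representation $Z$ in a standard Borel space, a competence vector $\mathbf c\in[0,1]^K$, and a target $\mathbf q=\operatorname{Softmax}(\mathbf c/\tau)$. Let $P_s$ and $P_r$ be the simulated and real laws of $(Z,\mathbf c)$. Their conditional mean competences are $\boldsymbol\mu_s(z)$ and $\boldsymbol\mu_r(z)$, and $\bar{\mathbf q}(z)=\mathbb E_s[\mathbf q\mid Z=z]$.

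A router is a measurable map $\mathbf p$ from representations to strictly positive probability vectors. Its loss splits into an excess part and an irreducible part:
$$
\mathcal L=\mathbb E_s\mathrm{KL}(\mathbf q\Vert\mathbf p(Z))
=\underbrace{\mathbb E_s\mathrm{KL}(\bar{\mathbf q}(Z)\Vert\mathbf p(Z))}_{\mathcal E}
+\underbrace{\mathbb E_s\mathrm{KL}(\mathbf q\Vert\bar{\mathbf q}(Z))}_{\mathcal L^*}. \tag{1}
$$
The same identity holds conditionally on $Z$. The routing regret and the softmax distortion are
$$
\mathrm{Reg}=\mathbb E_r\,R\big(\operatorname{TopK}(\mathbf p(Z)),\boldsymbol\mu_r(Z)\big),\qquad
\beta=\mathbb E_r\operatorname{osc}\big(\boldsymbol\mu_s(Z)-\tau\log\bar{\mathbf q}(Z)\big).
$$
In the notation of Lan et al., $\mathrm{Reg}=U^{(k)}_{\mathrm{cond},r}(Z)-U^{(k)}_{\mathrm{router},r}$.

**Transfer Assumptions.** Following Lan et al., assume $\mathcal L<\infty$ and
$$
P_r^Z\ll P_s^Z,\qquad dP_r^Z/dP_s^Z\le\rho,\qquad \|\boldsymbol\mu_r-\boldsymbol\mu_s\|_\infty\le\delta\quad P_r^Z\text{-a.e.} \tag{2}
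$$
Their Theorem 1 states that $\mathrm{Reg}\le\alpha$ and
$$
\mathrm{Reg}\le C\sqrt{2\rho\mathcal E}+\alpha(\beta+2\delta),\qquad \mathrm{Reg}\le C\sqrt{2\rho\mathcal L}+2\alpha\delta, \tag{3}
$$
with
$$
C=C_{\rm old}:=\min\Big\{\frac{D}{k(1-e^{-T})},\ \frac{\sqrt{mD}}{k(1-e^{-T/2})}\Big\}.
$$

## 4 Theoretical Analysis

### 4.1 Regret on a Single Task

For $d\ge0$, let
$$
\ell(d)=\frac{de^d}{1+e^d}-\log\frac{1+e^d}{2}.
$$
This is the KL divergence of the distribution proportional to $(e^d,1)$ from the uniform one, so $\ell(d)<\log2$. Define
$$
\Lambda=\begin{cases}
-\log\Big(1-\dfrac{2k}{K}\big(1-e^{-\ell(T)}\big)\Big),&2k\le K,\\[3mm]
\dfrac{(K-k)(1+e^T)\,\ell(T)}{ke^T+K-k},&2k\ge K.
\end{cases}
$$
Both expressions equal $\ell(T)$ when $2k=K$. Set
$$
C_\star=\max\Big\{\frac\tau k\sqrt{2\max_{n\in[m]}nD_n},\ \frac{\alpha}{\sqrt{2\Lambda}}\Big\}, \tag{4}
$$
$$
\omega(x)=\min\Big\{\alpha,\ \ C_\star\sqrt{2x},\ \ 2\alpha\tau\log\Big(1+\sqrt{\frac{8Dx}{m}}\Big)+\frac{2Kx}{k}\Big\}. \tag{5}
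$$
The function $\omega$ is concave and nondecreasing.

**Lemma 1 (Sharp Top-$k$ Regret from KL).** *Let $\operatorname{osc}(\mathbf v)\le1$ and $\mathbf q=\operatorname{Softmax}(\mathbf v/\tau)$. Every strictly positive probability vector $\mathbf p$ satisfies*
$$
R(\operatorname{TopK}(\mathbf p),\mathbf v)\le\omega\big(\mathrm{KL}(\mathbf q\Vert\mathbf p)\big).
$$
*Moreover, the supremum of $R(\operatorname{TopK}(\mathbf p),\mathbf v)/\sqrt{2\,\mathrm{KL}(\mathbf q\Vert\mathbf p)}$ over such $\mathbf v$ and $\mathbf p\ne\mathbf q$ equals $C_\star$.*

The first term of (4) comes from exchanging $n$ nearly tied pairs while $k-n$ much stronger specialists absorb target mass. The second comes from exchanging $m$ pairs with the largest possible gap. The main work is to show that no intermediate configuration is worse, which rests on a concavity property in the variable $\tanh(d/2)$.

### 4.2 Random Competence

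When competence is random, $\bar{\mathbf q}$ may rank specialists differently from their mean competences. The next lemma bounds the resulting regret linearly in the loss. Put
$$
M=(4\tau D+6K)/k .
$$

**Lemma 2 (Linear Cost of Distortion).** *Let $\mathbf c\in[0,1]^K$ be random with mean $\boldsymbol\mu$, let $\mathbf q=\operatorname{Softmax}(\mathbf c/\tau)$, and let $\bar{\mathbf q}=\mathbb E\mathbf q$. Every fixed, strictly positive probability vector $\mathbf p$ satisfies*
$$
R(\operatorname{TopK}(\mathbf p),\boldsymbol\mu)\le\omega\big(\mathrm{KL}(\bar{\mathbf q}\Vert\mathbf p)\big)+M\,\mathbb E\,\mathrm{KL}(\mathbf q\Vert\mathbf p).
$$

### 4.3 Simulated-to-Real Transfer

**Theorem 1 (Sharp Simulated-to-Real Routing Regret).** *Under (2), $\mathrm{Reg}\le\alpha$ and*
$$
\mathrm{Reg}\le\omega(\rho\mathcal E)+\alpha(\beta+2\delta), \tag{6}
$$
$$
\mathrm{Reg}\le\omega(\rho\mathcal L)+2\alpha\delta, \tag{7}
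$$
$$
\mathrm{Reg}\le\omega(\rho\mathcal E)+M\rho\mathcal L+2\alpha\delta. \tag{8}
$$
*In particular, (3) holds with $C=C_\star$. For every $(\tau,K,k)$, every $\rho\ge1$ and every $C<C_\star$, both inequalities in (3) fail on some instance with $\beta=\delta=0$. The coefficient $2\alpha$ of $\delta$ is also optimal.*

These bounds are tight, up to constants, at every loss level. Fix $\rho\ge1$. Let $\mathfrak R(\varepsilon,\iota,\delta)$ be the supremum of $\mathrm{Reg}$ over all laws and routers that satisfy (2), $\rho\mathcal E\le\varepsilon$ and $\rho\mathcal L^*\le\iota$.

**Theorem 2 (Worst-Case Routing Regret).** *For $\varepsilon,\iota,\delta\ge0$, let*
$$
\Psi=\alpha\min\Big\{1,\ \ \tau\log\Big(1+\sqrt{\frac{D\varepsilon}{m}}+\frac{D\iota}{m}\Big)+\frac{K(\varepsilon+\iota)}{m}+\delta\Big\}.
$$
*There is a universal constant $c_0>0$ such that, for all $\tau\le1$, $1\le k<K$ and $\rho\ge1$,*
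$$
c_0\Psi\le\mathfrak R(\varepsilon,\iota,\delta)\le15\,\Psi .
$$
*The upper bound holds for every $\tau>0$, and so does the lower bound when $\iota=0$.*

Thus, at small losses, the worst-case regret is of square-root order in the excess loss and of linear order in the irreducible loss. The exponential dependence on $1/\tau$ cannot be removed: for $k\ge2$, regret $1/(2k)$ can occur with $\delta=0$ and $\rho\mathcal L<2e^{-1/(2\tau)}$. All proofs are in Appendix A.

## 5 Numerical Comparison

We evaluate the formulas at $K=11$ and $k=3$, the pool size and budget of TS-Router. Here the trivial bound is $\alpha=1$.

**Square-Root Constant.** The improvement grows as the temperature decreases.

| $\tau$ | $1$ | $0.2$ | $0.1$ | $0.05$ |
|---|---|---|---|---|
| $C_{\rm old}$ | $5.58$ | $11.0$ | $122.0$ | $1.80\times10^4$ |
| $C_\star$ | $2.91$ | $1.68$ | $9.90$ | $734$ |

**Regret Guarantee.** The next table uses $\tau=0.1$ and $\delta=0$. The logarithmic branch of $\omega$ gives the last two columns.

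| $\rho\mathcal L$ | $10^{-5}$ | $10^{-4}$ | $10^{-3}$ | $10^{-2}$ | $2.5\times10^{-2}$ |
|---|---|---|---|---|---|
| Lan et al. | $0.546$ | $1$ | $1$ | $1$ | $1$ |
| Eq. (7) | $0.044$ | $0.140$ | $0.443$ | $0.786$ | $0.986$ |

## 6 Conclusion

We found the optimal constant in the Top-$k$ routing guarantee and, for $\tau\le1$, the worst-case regret up to universal factors. In this range, an improvement by more than a constant factor must use information beyond the two losses and the transfer assumptions, or change the routing method.

## A Theoretical Supplement

Write $x^\pm=\max\{\pm x,0\}$ and $f(y)=(y-1)e^y+1\ge0$. For positive probability vectors,
$$
\mathrm{KL}(\mathbf q\Vert\mathbf p)=\sum_jp_j\,f\big(\log(q_j/p_j)\big).
$$
We use three standard inequalities: $\mathrm{KL}\le\chi^2$; $\mathrm{KL}(\mathbf q\Vert\mathbf p)\ge\sum_j(\sqrt{q_j}-\sqrt{p_j})^2$; and Pinsker's inequality $\mathrm{KL}(\mathbf q\Vert\mathbf p)\ge2(\mathbf q(G)-\mathbf p(G))^2$ for $G\subset[K]$. We also put
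$$
Q=2k^2T^2C_\star^2=\max\Big\{4\max_{n\in[m]}nD_n,\ \frac{m^2T^2}{\Lambda}\Big\}.
$$

### A.1 Two Auxiliary Lemmas

The first lemma is an instance of order-restricted maximum likelihood (Barlow et al., 1972). We include its short proof.

**Lemma 3 (Levelling).** *Let $\mathbf q,\mathbf p$ be positive probability vectors and $S=\operatorname{TopK}(\mathbf p)$. There is $t\in[\min\mathbf q,\max\mathbf q]$ such that*
$$
\tilde p_j=\max\{q_j,t\}\quad(j\in S),\qquad \tilde p_j=\min\{q_j,t\}\quad(j\notin S)
$$
*defines a probability vector with $\mathrm{KL}(\mathbf q\Vert\tilde{\mathbf p})\le\mathrm{KL}(\mathbf q\Vert\mathbf p)$.*

*Proof.* The sum $\sum_j\tilde p_j$ is continuous in $t$. It is at most $1$ at $t=\min\mathbf q$ and at least $1$ at $t=\max\mathbf q$, so we can choose $t$ to make it $1$. Since $\tilde p_j\ne q_j$ implies $\tilde p_j=t$,
$$
\sum_jq_j\log\frac{\tilde p_j}{p_j}\ge\sum_jq_j\Big(1-\frac{p_j}{\tilde p_j}\Big)=\sum_jp_j\Big(1-\frac{q_j}{\tilde p_j}\Big)=\frac1t\sum_j(p_j-p_{(k)})(\tilde p_j-q_j).
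$$
In the last sum, both factors are nonnegative on $S$ and both are nonpositive off $S$. $\square$

**Lemma 4 (One Exchanged Pair).** *Let $n\in[m]$, $N=K-k+n$ and $\gamma=n^2/Q$. For all $d\in[0,T]$ and $y\in\mathbb R$,*
$$
n\big[f(y+d)+f(y)\big]\ge N\big(1-e^{-\gamma d^2}\big)+\gamma d^2(k-n)e^{T+y}. \tag{9}
$$

*Proof.* We minimize over $y$, check $d=T$, and then interpolate.

*Eliminating $y$.* Let $\eta=\gamma d^2(k-n)e^T/n$. The function
$$
f(y+d)+f(y)-\eta e^y=2+e^y\big[(1+e^d)(y-1)+de^d-\eta\big]
$$
is minimized at $y=(\eta-de^d)/(1+e^d)$. Its minimum is $2-2\exp\big(-\ell(d)+\eta/(1+e^d)\big)$. It therefore suffices to prove
$$
\ell(d)\ge\frac{\gamma d^2(k-n)e^T}{n(1+e^d)}+L_n(\gamma d^2),\qquad
L_n(\lambda):=-\log\Big(1-\frac{K-k+n}{2n}(1-e^{-\lambda})\Big). \tag{10}
$$
The next step also shows that the argument of this logarithm is positive.

*The endpoint $d=T$.* Put $\nu=T^2/Q$, so that $\nu m^2\le\Lambda$. For real $x\in[1,m]$, define
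$$
\pi(x)=\frac{K-k+x}{2x}\big(1-e^{-\nu x^2}\big),\qquad
H(x)=\nu x(k-x)\frac{e^T}{1+e^T}-\log(1-\pi(x)).
$$
At $d=T$, the right side of (10) is $H(n)$. In each of the cases $m=k$ and $m=K-k$, the definition of $\Lambda$ gives
$$
\frac{(k-m)e^T}{m(1+e^T)}\Lambda+L_m(\Lambda)=\ell(T).
$$
The left side increases with $\Lambda$, so $\pi(m)<1$ and $H(m)\le\ell(T)$. Also $\Lambda\le L_m(\Lambda)\le\ell(T)<1$.

Write $\lambda=\nu x^2\le1$. Then $e^\lambda-1\le2\lambda$, and so
$$
\pi'(x)=\nu e^{-\lambda}\Big[x+(K-k)\Big(1-\frac{e^\lambda-1}{2\lambda}\Big)\Big]\ge\nu xe^{-\lambda}.
$$
In particular, $\pi(x)\le\pi(m)<1$. Since $K-k\ge x$, we have $1-\pi(x)\le e^{-\lambda}$. Using $k\ge x$ as well,
$$
H'(x)\ge\nu(k-2x)\frac{e^T}{1+e^T}+\nu x\ge0 .
$$
Thus $H(n)\le H(m)\le\ell(T)$, which is (10) at $d=T$.

*Concavity.* Substitute $d=2\operatorname{artanh}u$, so that $1/(1+e^d)=(1-u)/2$. After division by $d^2$, (10) asserts that
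$$
\Theta(u)=\frac{\ell(d)}{d^2}-\frac{\gamma(k-n)e^T}{2n}(1-u)-\frac{L_n(\gamma d^2)}{d^2}
$$
is nonnegative on $[0,\tanh(T/2)]$, with $\Theta(0)$ defined by continuity. We show that $\Theta$ is concave.

Since $\ell'(d)=\frac d4(1-\tanh^2\frac d2)$,
$$
\frac{\ell(d)}{d^2}=\frac14\int_0^1\zeta\,\big(1-w_\zeta(u)^2\big)\,d\zeta,\qquad w_\zeta(u)=\tanh(\zeta\operatorname{artanh}u)\in[0,u].
$$
Differentiating twice gives
$$
w_\zeta''=\frac{2\zeta(1-w_\zeta^2)(u-\zeta w_\zeta)}{(1-u^2)^2}\ge0 .
$$
Hence $w_\zeta^2$ is convex, and the first term of $\Theta$ is concave. The second term is affine. For the third, write
$$
L_n(\lambda)=\lambda-\log\Big(1-\frac{N-2n}{2n}(e^\lambda-1)\Big).
$$
As $N\ge2n$, this is a power series in $\lambda$ with nonnegative coefficients, no constant term, and linear coefficient $N/(2n)$. It converges on $[0,\gamma T^2]$ because $\pi(n)<1$. Thus $L_n(\gamma d^2)/d^2$ is a nonnegative combination of the functions $(2\operatorname{artanh}u)^{2j}$, $j\ge0$, each of which is convex. So $\Theta$ is concave.

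Finally,
$$
\Theta(0)=\frac18-\frac{\gamma\big((k-n)e^T+N\big)}{2n}=\frac18-\frac{nD_n}{2Q}\ge0,
$$
and $\Theta(\tanh(T/2))\ge0$ by the previous step. Concavity gives $\Theta\ge0$ on the whole interval. $\square$

### A.2 Proof of Lemma 1

Let $S=\operatorname{TopK}(\mathbf p)$ and $S^*=\operatorname{TopK}(\mathbf v)$. Put $A=S^*\setminus S$ and $B=S\setminus S^*$. These sets have the same size, which is at most $m$. Match them into disjoint pairs $(i,j)\in A\times B$. Each pair satisfies $q_i\ge q_{(k)}\ge q_j$ and $p_i\le p_j$, and has gap $d_i=\log(q_i/q_j)\in[0,T]$. With $\sigma=\sum_{i\in A}d_i$,
$$
R(S,\mathbf v)=\tau\sigma/k\le\alpha .
$$

*Reduction for the square-root bound.* Take $t$ from Lemma 3 and set $x_j=\log(q_j/t)$. The $x_j$ and $0$ all lie in one interval of length $T$. We have $\mathrm{KL}(\mathbf q\Vert\tilde{\mathbf p})=F/W$, where
$$
F=\sum_{j\notin S}f(x_j^+)+\sum_{j\in S}f(-x_j^-),\qquad W=\sum_je^{x_j}.
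$$
Regard $F$, $W$ and $\sigma=\sum_{A}x_i-\sum_Bx_j$ as functions of $\mathbf x$. It suffices to prove
$$
\sigma-\sqrt{QF/W}\le0. \tag{11}
$$
We make two changes to $\mathbf x$. Both stay within the interval, and neither decreases the left side of (11).

First, replace $x_i$ by $x_i^+$ for every $i\notin S$. This preserves $F$ and does not decrease $\sigma$ or $W$.

Second, suppose a pair $(i,j)$ has $x_j>0$, and let $x_j$ vary over $[0,x_i]$. Then $F$ is constant and $\sigma$ is affine. Since $W\ge2e^{x_j}$ on this range,
$$
\partial_{x_j}^2W^{-1/2}=W^{-5/2}e^{x_j}\big(\tfrac34e^{x_j}-\tfrac12W\big)\le0 .
$$
The left side of (11) is therefore convex in $x_j$, and we move $x_j$ to a maximizing endpoint. If that endpoint is $x_i$, we remove the pair from $A$ and $B$, which leaves $\sigma$ unchanged. We treat each pair in turn.

Now $x_i\ge0$ off $S$ and $x_j\le0$ on $B$. Let $n$ be the number of remaining pairs, and let $d_i=x_i-x_j\in[0,T]$ be their current gaps. If $n=0$, then (11) is trivial.

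*Averaging over pairs.* Suppose $n\ge1$, and take $N$ and $\gamma$ as in Lemma 4. Put $\lambda=\sigma^2/Q=\gamma(\sigma/n)^2$ and $y_j=x_j-\lambda$. We must show that $F\ge\lambda W$. Direct expansion gives
$$
f(x_j)-\lambda e^{x_j}=e^\lambda\big[f(y_j)-(1-e^{-\lambda})\big].
$$
Apply this to the $N$ indices of $S^c\cup B$, each of which contributes $f(x_j)$ to $F$. Each of the other $k-n$ coordinates is at most $T+\min_Bx_j$. Dropping nonnegative terms yields
$$
e^{-\lambda}(F-\lambda W)\ge\sum_{j\in A\cup B}f(y_j)-N(1-e^{-\lambda})-\lambda(k-n)e^T\min_{j\in B}e^{y_j}. \tag{12}
$$
For $n=1$, the right side is nonnegative by Lemma 4.

For $n\ge2$ we have $m\ge2$. With $n_0=\lceil m/2\rceil$,
$$
Q\ge4n_0(m-n_0)e^T+4n_0(m+n_0)\ge m^2\big(\tfrac89e^T+3\big)\ge2m^2T^2 .
$$
To check the last inequality for $T\le2$, use $\frac89e^T\ge\frac29e^2T^2\ge\frac32T^2$ and $3\ge\frac12T^2$. For $T=2+x$ with $x\ge0$, use $\frac89e^T\ge6+6x+3x^2$, which gives $\frac89e^T+3-2T^2\ge(1-x)^2$.

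Hence $\gamma T^2\le\frac12$, so $d\mapsto1-e^{-\gamma d^2}$ is convex on $[0,T]$. Apply (9) to each pair with $(d,y)=(d_i,y_j)$, and average over the $n$ pairs. Bound each $e^{y_j}$ on the right below by its minimum over $B$. Jensen's inequality for $1-e^{-\gamma d^2}$ and for $d^2$ then shows that the right side of (12) is nonnegative. This proves (11), and so $R(S,\mathbf v)\le C_\star\sqrt{2\,\mathrm{KL}(\mathbf q\Vert\mathbf p)}$.

*The logarithmic bound.* Return to the original pairs and put $h_i=\frac12(\sqrt{q_i}-\sqrt{q_j})^2$. Since $p_i\le p_j$ and $q_i\ge q_j$,
$$
h_i\le(\sqrt{q_i}-\sqrt{p_i})^2+(\sqrt{q_j}-\sqrt{p_j})^2,\qquad\text{so}\qquad\sum_{i\in A}h_i\le\mathrm{KL}(\mathbf q\Vert\mathbf p).
$$
Fix a pair. The $k-1$ largest entries of $\mathbf q$ are at most $e^Tq_j$, and the others are at most $q_i$. Hence $1\le(k-1)e^Tq_j+(K-k+1)q_i$. Set
$$
w=e^{d_i/2}-1,\qquad a=2h_i(k-1)e^T,\qquad \xi=2h_i(K-k+1).
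$$
Then $a+\xi=2Dh_i$ and $w^2=2h_i/q_j\le a+\xi(1+w)^2$.

If $\xi<1$, multiplying by $1-\xi$ and completing the square gives $((1-\xi)w-\xi)^2\le a+\xi$. Thus $(1-\xi)w\le2\sqrt{a+\xi}$. By concavity of the logarithm,
$$
(1-\xi)d_i=2(1-\xi)\log(1+w)\le2\log\big(1+\sqrt{8Dh_i}\big).
$$
Adding $\xi d_i\le\xi T\le2KTh_i$ gives
$$
d_i\le2\log\big(1+\sqrt{8Dh_i}\big)+2KTh_i .
$$
This also holds if $\xi\ge1$, because then $d_i\le T\le\xi T$. Pad the $h_i$ with zeros to $m$ terms, sum, and apply Jensen's inequality. Multiplying by $\tau/k$ gives the third term of (5).

*Optimality of $C_\star$.* We specify competences through weights $w_j\in[1,e^T]$, with $v_j=\tau\log w_j$. In both examples below, $S$ indexes $k$ largest entries of $\mathbf p$, possibly with ties. Mixing $\mathbf p$ with a small multiple of the uniform distribution on $S$ forces $\operatorname{TopK}(\mathbf p)=S$ and changes the divergence arbitrarily little.

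Fix $n\in[m]$ and $d\in(0,T]$, and let $\bar w=(1+e^d)/2$. Choose $B\subset S$ and $A\subset S^c$ of size $n$. Use weight $e^T$ on $S\setminus B$, $1$ on $B$, $e^d$ on $A$, and $\bar w$ elsewhere. Let $\mathbf p$ be proportional to $e^T$ on $S\setminus B$ and to $\bar w$ elsewhere. The two weight vectors have the same sum, so
$$
R(S,\mathbf v)=\frac{\tau nd}{k},\qquad
\mathrm{KL}(\mathbf q\Vert\mathbf p)=\kappa(n,d):=\frac{n(1+e^d)\ell(d)}{(k-n)e^T+(K-k+n)\bar w}. \tag{13}
$$
As $d\to0$, $\kappa(n,d)\sim nd^2/(4D_n)$. The ratio in Lemma 1 therefore tends to $\frac\tau k\sqrt{2nD_n}$, which gives the first term of (4).

For the second term, we need regret $\alpha$ at divergence $\Lambda$. If $2k\ge K$, take $(n,d)=(m,T)$ in (13). If $2k<K$, let $\mathbf p$ be uniform. Use weight $1$ on $S$, weight $e^T$ on $k$ other indices, and weight
$$
w_0=\exp\Big(\frac{Te^T}{1+e^T}\Big)=\frac{1+e^T}{2}\,e^{\ell(T)}\in[1,e^T]
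$$
on the remaining $K-2k$ indices. The regret is $1=\alpha$. Moreover, $\sum_jq_j\log w_j=\log w_0$, so
$$
\mathrm{KL}(\mathbf q\Vert\mathbf p)=\log\frac{Kw_0}{k(1+e^T)+(K-2k)w_0}=\Lambda .\qquad\square
$$

### A.3 Proof of Lemma 2

*Jensen gaps.* Let $S=\operatorname{TopK}(\mathbf p)$ and $B=S\setminus\operatorname{TopK}(\boldsymbol\mu)$, so that $|B|\le m\le K/2$. Define $J_j=\log\bar q_j-\mathbb E\log q_j\ge0$. Up to a constant independent of $j$, $\mu_j$ equals $\tau\log\bar q_j-\tau J_j$. The inequalities $q_i\le e^Tq_j$ pass to expectations, so $\operatorname{osc}(\tau\log\bar{\mathbf q})\le1$. By Lemma 1,
$$
R(S,\boldsymbol\mu)\le R(S,\tau\log\bar{\mathbf q})+\frac\tau k\sum_{j\in B}J_j\le\omega\big(\mathrm{KL}(\bar{\mathbf q}\Vert\mathbf p)\big)+\frac\tau k\sum_{j\in B}J_j. \tag{14}
$$

*A regular reference distribution.* Apply Lemma 3 to $(\bar{\mathbf q},\mathbf p)$ to obtain $\tilde{\mathbf p}$. The decomposition (1) gives
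$$
\mathbb E\,\mathrm{KL}(\mathbf q\Vert\tilde{\mathbf p})\le\mathbb E\,\mathrm{KL}(\mathbf q\Vert\mathbf p).
$$
The entries of $\tilde{\mathbf p}$ lie in $[\min\bar{\mathbf q},\max\bar{\mathbf q}]$, so their ratios are at most $e^T$. Hence $1\le D\tilde p_{(k)}$, and $\tilde p_j\ge\tilde p_{(k)}\ge1/D$ for $j\in S$.

Let $y_j=\log(q_j/\tilde p_j)$ and $g(y)=e^y-1-y\ge0$. Then
$$
\mathbb E\,g(y_j)=J_j+g\big(\log(\bar q_j/\tilde p_j)\big)\ge J_j .
$$
By (14), it remains to prove that every realization of $\mathbf q$ satisfies
$$
\sum_{j\in B}g(y_j)\le(4D+6KT)\,\mathrm{KL}(\mathbf q\Vert\tilde{\mathbf p}). \tag{15}
$$

*A pointwise comparison.* We have $g(y)\le(1+y^-)f(y)$. For $y\ge0$, this follows by integrating $e^u-1\le ue^u$. For $y=-b<0$, it is equivalent to $1+b+b^2/2\le e^b$. Therefore
$$
g(y_j)\le a_j\,\tilde p_jf(y_j),\qquad a_j=\frac{1+y_j^-}{\tilde p_j},
$$
where the nonnegative terms $\tilde p_jf(y_j)$, $j\in[K]$, sum to $\mathrm{KL}(\mathbf q\Vert\tilde{\mathbf p})$.

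Let $j\in B$. If $y_j\ge0$, then $a_j\le D$. If $y_j<0$ and $\tilde p_j\ge1/(2K)$, then $q_j\ge e^{-T}/K$ gives
$$
a_j\le\frac{1+T+\log(K\tilde p_j)}{\tilde p_j}\le2KT+K\le2KT+D .
$$
This leaves $B'=\{j\in B:q_j<\tilde p_j<1/(2K)\}$. If $B'$ is empty, (15) follows. Otherwise $\tilde p_{(k)}<1/(2K)$, so a set $G$ indexing the $k-1$ largest entries of $\tilde{\mathbf p}$ has $\tilde{\mathbf p}(G)>1/2$. In particular, $k\ge2$. There are two cases.

- If $\mathbf q(G)\ge1/4$, then $\max\mathbf q\ge1/(4(k-1))$. For $j\in B'$, this gives $a_j\le1/q_j\le4(k-1)e^T\le4D$. All coefficients on $B$ are then at most $4D+2KT$.
- If $\mathbf q(G)<1/4$, Pinsker's inequality gives $\mathrm{KL}(\mathbf q\Vert\tilde{\mathbf p})\ge1/8$. For $j\in B'$ we have $g(y_j)\le-y_j\le T$. So $B'$ contributes at most $KT/2\le4KT\,\mathrm{KL}(\mathbf q\Vert\tilde{\mathbf p})$, and $B\setminus B'$ contributes at most $(D+2KT)\,\mathrm{KL}(\mathbf q\Vert\tilde{\mathbf p})$.

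In both cases (15) holds. $\square$

### A.4 Proof of Theorem 1

*Conditional bounds.* Two $k$-sets differ by at most $m$ exchanges. Hence
$$
R(S,\mathbf u+\mathbf v)\le R(S,\mathbf u)+\alpha\operatorname{osc}(\mathbf v), \tag{16}
$$
and in particular $\mathrm{Reg}\le\alpha$. Fix $z$ and write
$$
S=\operatorname{TopK}(\mathbf p(z)),\qquad
\mathcal E(z)=\mathrm{KL}(\bar{\mathbf q}(z)\Vert\mathbf p(z)),\qquad
\mathcal L(z)=\mathbb E_s[\mathrm{KL}(\mathbf q\Vert\mathbf p(z))\mid Z=z].
$$
For $P_s^Z$-almost every $z$, the regret $R(S,\boldsymbol\mu_s(z))$ is at most each of
$$
\omega(\mathcal E(z))+\alpha\operatorname{osc}\big(\boldsymbol\mu_s(z)-\tau\log\bar{\mathbf q}(z)\big),\qquad
\omega(\mathcal L(z)),\qquad
\omega(\mathcal E(z))+M\mathcal L(z).
$$
The first bound follows from (16) and Lemma 1 applied to $\tau\log\bar{\mathbf q}(z)$. The second follows from convexity of $R(S,\cdot)$, Lemma 1 applied to each task, and concavity of $\omega$. The third is Lemma 2.

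*Change of distribution.* By (2), these bounds also hold $P_r^Z$-almost everywhere. By (16), replacing $\boldsymbol\mu_s$ with $\boldsymbol\mu_r$ costs at most $2\alpha\delta$. For nonnegative $\phi$, we have $\mathbb E_r\phi(Z)\le\rho\,\mathbb E_s\phi(Z)$, and therefore
$$
\mathbb E_r\,\omega(\phi(Z))\le\omega\big(\mathbb E_r\phi(Z)\big)\le\omega\big(\rho\,\mathbb E_s\phi(Z)\big).
$$
Integrating the three conditional bounds gives (6)–(8).

*A two-point embedding.* Take any law of $\mathbf c$ and any prediction $\mathbf p$, with regret $R_0$, excess loss $\varepsilon_0$ and irreducible loss $\iota_0$. Place them at a point $z_1$ in both domains. At a second point $z_0$, let all competences be zero and let the router be uniform. For $\vartheta\in[0,1]$, set $P_r^Z(z_1)=\vartheta$ and $P_s^Z(z_1)=\vartheta/\rho$. Then (2) holds with $\delta=0$, and
$$
\mathrm{Reg}=\vartheta R_0,\qquad\rho\mathcal E=\vartheta\varepsilon_0,\qquad\rho\mathcal L^*=\vartheta\iota_0. \tag{17}
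$$

*Optimality.* Take $\vartheta=1$ and the deterministic examples of Appendix A.2. They have $\beta=0$ and $\mathcal L=\mathcal E$, so they rule out every $C<C_\star$ in (3).

For the shift coefficient, use a single representation value, simulated competences all equal to $1/2$, and a uniform router. Then $\mathcal L=\beta=0$. Let $\delta'=\min\{\delta,1/2\}$. Give the selected specialists real competence $1/2-\delta'$ and the others $1/2+\delta'$. Then
$$
\mathrm{Reg}=\alpha\min\{1,2\delta\}, \tag{18}
$$
so the coefficient $2\alpha$ cannot be lowered. $\square$

### A.5 Proof of Theorem 2

Put $X=D\varepsilon/m$, $Y=D\iota/m$ and $\Xi=\sqrt X+Y$.

*Upper bound.* If $\Xi\le1$, then $X+Y\le\Xi\le\log(1+\Xi)/\log2$. By (8) and (5),
$$
\begin{aligned}
\mathrm{Reg}/\alpha&\le2\tau\sqrt{8X}+4\tau(X+Y)+8K(\varepsilon+\iota)/m+2\delta\\
&\le15\tau\log(1+\Xi)+8K(\varepsilon+\iota)/m+2\delta .
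\end{aligned}
$$
If $\Xi>1$, then $X+Y\le\Xi^2$. The same final bound follows from (7), because $2\log(1+3\Xi)\le6\log(1+\Xi)$. Together with $\mathrm{Reg}\le\alpha$, this gives $\mathfrak R\le15\Psi$.

*Regret from excess loss.* Combining (13) and (17) gives, for $n\in[m]$ and $0<d\le T$,
$$
\mathfrak R\ge\frac{\tau nd}{k}\min\Big\{1,\frac{\varepsilon}{\kappa(n,d)}\Big\}. \tag{19}
$$
For $k\ge2$, the choice $(n,d)=(1,T/2)$ in (13) has regret $1/(2k)$ and $\kappa<2e^{-T/2}$. This is the example stated after Theorem 2.

*Regret from irreducible loss.* Keep $S$, $A$, $B$ and $\bar w$ from (13), and let $w'\in(1,\bar w)$. Consider two weight vectors $\mathbf w^0$ and $\mathbf w^1$. Both equal $e^T$ on $S\setminus B$ and $w'$ off $S$. On $B$, they equal $1$ and $e^d$ respectively. Let $W_0$ and $W_1$ be their sums, and draw $\mathbf c=\tau\log\mathbf w^b$ with probability $W_b/(W_0+W_1)$.

Then $\bar{\mathbf q}\propto\mathbf w^0+\mathbf w^1$. The router $\mathbf p=\bar{\mathbf q}$ has zero excess loss and selects $S$, with no tie at the boundary. Its irreducible loss is
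$$
\iota_0=\frac{1}{W_0+W_1}\Big[n(1+e^d)\ell(d)-\sum_{b\in\{0,1\}}W_b\log\frac{2W_b}{W_0+W_1}\Big]\le\frac{n(1+e^d)\ell(d)}{W_0+W_1}.
$$
As $w'\uparrow\bar w$, the right side tends to $\kappa(n,d)/2$, so eventually $\iota_0\le\kappa(n,d)$. In the same limit, $W_0+W_1\ge4n\bar w$, so the probability of $b=1$ is
$$
\frac12+\frac{n(e^d-1)}{2(W_0+W_1)}\le\frac12+\frac14\tanh\frac d2 .
$$
Exchanging $B$ for $A$ shows that the limiting regret is at least $\tau n\psi(d)/k$, where
$$
\psi(d)=\log\bar w-\frac d2-\frac d4\tanh\frac d2=\log\cosh\frac d2-\frac d4\tanh\frac d2 .
$$
We have $\psi(0)=\psi'(0)=0$ and $\psi''(d)=\frac d8\tanh\frac d2\operatorname{sech}^2\frac d2>0$ for $d>0$. Thus $c_1:=\psi(1)>0$, and $\psi(d)\ge c_1d$ for $d\ge1$. By (17), for $n\in[m]$ and $1\le d\le T$,
$$
\mathfrak R\ge c_1\frac{\tau nd}{k}\min\Big\{1,\frac{\iota}{\kappa(n,d)}\Big\}. \tag{20}
$$
The assumption $\tau\le1$ is needed only to apply (20), which is not used when $\iota=0$.

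*The linear terms.* The denominator of $\kappa(m,T)$ is at least $K(1+e^T)/2$, so $\kappa(m,T)\le2m/K$. Taking $(n,d)=(m,T)$ in (19) and (20) gives
$$
\mathfrak R\ge\frac\alpha2\min\Big\{1,\frac{K\varepsilon}m\Big\},\qquad
\mathfrak R\ge\frac{c_1\alpha}2\min\Big\{1,\frac{K\iota}m\Big\}. \tag{21}
$$

*The logarithmic terms.* Take $n=\lceil m/2\rceil$. Then $k-n\ge(k-1)/2$, so $D_n=K+(k-n)(e^T-1)\ge D/2$. The inequality $\mathrm{KL}\le\chi^2$ gives $\ell(d)\le\tanh^2(d/2)$. Consequently
$$
\kappa(n,d)\le\frac{n(e^d-1)^2}{2D_n}\le\frac{m(e^d-1)^2}{D}.
$$
If $X>0$, choose $d=\min\{T,\log(1+\sqrt X)\}$ in (19), so that $\kappa\le\varepsilon$. If $\sqrt Y\ge e-1$, choose $d=\min\{T,\log(1+\sqrt Y)\}\ge1$ in (20), so that $\kappa\le\iota$, and use $\log(1+\sqrt Y)\ge\frac12\log(1+Y)$. If $\sqrt Y<e-1$, choose $d=1$ in (20), which gives $\mathfrak R\ge c_1\alpha\tau Y/6$. In all cases,
$$
\mathfrak R\ge\frac\alpha2\min\big\{1,\tau\log(1+\sqrt X)\big\},\qquad
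\mathfrak R\ge\frac{c_1\alpha}6\min\big\{1,\tau\log(1+Y)\big\}. \tag{22}
$$

*Combining the bounds.* Equation (18) gives $\mathfrak R\ge\alpha\min\{1,\delta\}$. Both $\log(1+x)$ and $\min\{1,x\}$ are subadditive on $[0,\infty)$. Together with (21) and (22), this yields $\Psi\le(5+8/c_1)\,\mathfrak R$. $\square$

### A.6 Scope of the Guarantee

Like the theorem they improve, these results concern mean individual competence before score fusion. The utility decomposition and the fusion corollary of Lan et al. use their theorem only as an upper bound on $\mathrm{Reg}$, so both hold with the smallest bound from Theorem 1 in its place.

The lower bounds range over all laws of $(Z,\mathbf c)$ permitted by (2). They do not assert that a particular detector pool attains the worst case. The constants $C_\star$ and $2\alpha$ are optimal, whereas $M$, $c_0$ and $15$ have not been optimized. We do not claim the lower bound of Theorem 2 when $\tau>1$ and $\iota>0$.
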